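\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Ce}{\mathcal{C}_\epsilon}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short proof that Contrastive Learning in linear resistive networks converges for every step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive Learning trains a network of adjustable resistors using only the voltage across each resistor. Huijzer, Chaffey, Besselink and van Waarde proved that, in a linear network which can realise the target, it converges when the step size is below an explicit threshold. We give a short and elementary proof of their theorem, which also shows that the threshold can be dropped. The proof combines a power identity with the maximum principle and, as in the perceptron theorem, tracks the distance to a large multiple of a solution. The same estimate gives convergence of the stochastic variant without vanishing step sizes.
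\end{abstract}

\begin{IEEEkeywords}
Energy-based learning; Resistive networks; Convergence of algorithms
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Energy-based learning algorithms train a physical system by comparing two of its equilibria: one in which the outputs are left free, and one in which they are driven towards the training data. Examples are Contrastive Learning \cite{Movellan}, Equilibrium Propagation \cite{Scellier} and Coupled Learning \cite{Stern}. In an electrical network each resistor can make this comparison for itself, and circuits which learn in this way have been built \cite{Dillavou}.

It is natural to ask whether such local updates lead the network as a whole to its target. Movellan \cite{Movellan} identified the contrastive update as a gradient step. Huijzer, Chaffey, Besselink and van Waarde \cite[Thm.~4]{Huijzer} proved its convergence in linear resistive networks, for small step sizes. They compute the Hessian of the cost, deduce convexity, and bound the Hessian to obtain a Lipschitz constant for the gradient. The Baillon--Haddad theorem, a composition rule for averaged maps and the Krasnosel'ski\u{\i}--Mann theorem then yield a limit, and a separate argument shows that this limit produces the desired output. Van Waarde, Scellier and Nguyen \cite{Waarde} extended the theory to nonlinear networks with a compact parameter set. Their global convergence result also goes through convexity and a general theorem on projected gradient descent, and also restricts the step size. For Equilibrium Propagation and Coupled Learning, local convergence is proved in \cite{McGinnisLi}, and continuous-time convergence on crossbar arrays in \cite{McGinnisKline}.

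In this paper, we give a direct proof of the theorem of Huijzer \emph{et al.} Our main result, Theorem~\ref{thm:main}, reaches their conclusion for \emph{every} positive step size. It follows from a single inequality (Lemma~\ref{lem:step}), obtained by expanding a square: a power identity (Lemma~\ref{lem:power}) evaluates the cross term exactly, and the maximum principle (Lemma~\ref{lem:max}) bounds the quadratic term. We need no Hessian, no convexity of the cost, no description of its minimisers and no fixed-point theory. The only convergence theorem we invoke is that of Bolzano and Weierstrass. Theorem~\ref{thm:stoch} uses the same inequality to strengthen the stochastic result \cite[Thm.~9]{Huijzer}.

The ingredients are classical, and our contribution is to combine them. The power identity is the principle of minimum dissipation with its remainder written out; for this principle and the maximum principle, see \cite{Doyle}. A matrix form of the latter is \cite[Lemma~6]{Huijzer}. The contrastive cost is an instance of the generalized perceptron loss \cite{LeCun}, and comparing the iterates with a large multiple of a solution is the textbook proof \cite[Ch.~5]{Duda} of the perceptron convergence theorem \cite{Novikoff}. The perceptron argument has been carried over to structured prediction \cite{Collins} and to gradient descent with arbitrary step size on separable data \cite{Bao}. It is available here because the voltages are unchanged when all conductances are scaled, a fact used for other purposes in \cite{Huijzer,Waarde,McGinnisKline}. Our last step, from a subsequence to the whole sequence, is the usual one for quasi-Fej\'er sequences \cite{Combettes}. Everything we take from these sources is proved below.

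Section~\ref{sec:prob} describes the network and the learning task, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} contains the main result and its proof. The stochastic variant is treated in Section~\ref{sec:stoch}.

\subsection{Notation}
For a vector $x$, we write $x^2$ for its entrywise square, $\|x\|$ for its Euclidean norm, and $\diag(x)$ for the diagonal matrix with diagonal $x$. On matrices, $\|\cdot\|$ is the spectral norm. Superscripts $r$, $s$ and $t$ are time indices.

\section{Problem formulation}\label{sec:prob}

\subsection{Resistive networks}
We use the model of \cite{Huijzer}. The nodes of a connected graph with $B$ branches are divided into $N_I\geq1$ inputs and $N_O\geq1$ outputs. Orient the branches arbitrarily, and let $D_I$ and $D_O$ consist of the input rows and the output rows of the incidence matrix. Branch $k$ is a linear resistor of conductance $g_k>0$, and $G=\diag(g)$.

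The inputs are held at fixed potentials $p_I\in\R^{N_I}$, and no external current enters the outputs. By the laws of Kirchhoff and Ohm, the output potentials $p_O(g)$ and the branch voltages $v(g)$ satisfy
\begin{align}
v(g)&=D_I^\T p_I+D_O^\T p_O(g),\label{eq:kvl}\\
D_OG\,v(g)&=0.\label{eq:kcl}
\end{align}
The matrix $D_O^\T$ is injective. Indeed, if $D_O^\T x=0$, then the potential equal to $0$ on the inputs and to $x$ on the outputs has no drop across any branch, so it is constant and $x=0$. Thus $D_OGD_O^\T$ is positive definite, and
\begin{equation}\label{eq:pO}
p_O(g)=-(D_OGD_O^\T)^{-1}D_OGD_I^\T p_I.
\end{equation}
We use this formula only to see that $v$ is smooth on $(0,\infty)^B$, and that
\begin{equation}\label{eq:scale}
v(\beta g)=v(g)\quad\text{for all }\beta>0.
\end{equation}

\subsection{Problem statement}
Fix $\epsilon>0$. The conductances may be adjusted within the set $\Ce:=[\epsilon,\infty)^B$. Let $p_O^D\in\R^{N_O}$ be the desired output potentials. Clamping the outputs to these values produces the voltages
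\[
v^D:=D_I^\T p_I+D_O^\T p_O^D.
\]
The task is to find a point of the solution set
\begin{align*}
\Sol&:=\{z\in\Ce\mid p_O(z)=p_O^D\}\\
&\phantom{:}=\{z\in\Ce\mid v(z)=v^D\},
\end{align*}
where the two descriptions agree because $D_O^\T$ is injective. As in \cite[Assumption~1]{Huijzer}, the task is supposed to be feasible.

\begin{assumption}\label{as:feasible}
The set $\Sol$ is nonempty.
\end{assumption}

\section{The Contrastive Learning algorithm}\label{sec:alg}

The contrastive cost $Q$ is the power dissipated in the clamped state minus the power dissipated in the free state:
\[
Q(g):=g^\T h(g),\qquad h(g):=(v^D)^2-v(g)^2.
\]
Contrastive Learning with step size $\gamma>0$ starts from $g^0\in\Ce$ and iterates
\begin{equation}\label{eq:alg}
g^{t+1}=T(g^t),\qquad T(g):=P_{\Ce}\bigl(g-\gamma\nabla Q(g)\bigr).
\end{equation}
Here the Euclidean projection $P_{\Ce}$ replaces each entry $x_k$ by $\max\{x_k,\epsilon\}$. Comparing entry by entry, we have
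\begin{equation}\label{eq:proj}
\|P_{\Ce}(x)-z\|\leq\|x-z\|\quad\text{for }x\in\R^B,\ z\in\Ce.
\end{equation}

The next lemma contains the identity on which our proof rests. It also recovers Movellan's formula for the gradient \cite{Movellan}, \cite[Lemma~1]{Huijzer}, which makes the update local.

\begin{lemma}\label{lem:power}
For all $g,z\in(0,\infty)^B$,
\begin{equation}\label{eq:power}
g^\T\bigl(v(z)^2-v(g)^2\bigr)=g^\T\bigl(v(z)-v(g)\bigr)^2.
\end{equation}
Consequently, $\nabla Q=h$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:kvl} and \eqref{eq:kcl}, the left side of \eqref{eq:power} minus the right side is
\begin{multline*}
2\bigl(v(z)-v(g)\bigr)^\T Gv(g)\\
=2\bigl(p_O(z)-p_O(g)\bigr)^\T D_OGv(g)=0.
\end{multline*}
The definition of $Q$, followed by \eqref{eq:power} with $g$ and $z$ exchanged, now gives
\begin{align*}
Q(z)-Q(g)-(z-g)^\T h(g)&=z^\T\bigl(v(g)^2-v(z)^2\bigr)\\
&=z^\T\bigl(v(g)-v(z)\bigr)^2.
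\end{align*}
Since $v$ is smooth, this is $O(\|z-g\|^2)$ as $z\to g$. Hence $\nabla Q(g)=h(g)$.
\end{IEEEproof}

\section{Convergence of Contrastive Learning}\label{sec:conv}

\subsection{Preliminaries on branch voltages}
Let $\Delta$ be the largest entry of $p_I$ minus its smallest entry. The maximum principle bounds all voltages by $\Delta$, whatever the conductances.

\begin{lemma}\label{lem:max}
For every $g\in(0,\infty)^B$ and every branch $k$, we have $|v_k(g)|\leq\Delta$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:kcl}, the potential of an output node is an average, with positive weights, of the potentials of its neighbours. So if an output node has the largest potential in the network, then so do all its neighbours. Following a path to an input node, we see that the largest potential occurs at an input. The same holds for the smallest, so any two potentials differ by at most $\Delta$.
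\end{IEEEproof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:feasible} hold. For every $\gamma>0$ and every $g^0\in\Ce$, the iterates \eqref{eq:alg} converge to a point $g^*\in\Ce$ such that $T(g^*)=g^*$ and $p_O(g^*)=p_O^D$.
\end{theorem}

The main theorem of \cite{Huijzer} is the case $\gamma\in(0,2/K)$, where
\[
K=\frac{2}{\epsilon}\Bigl(\|D_I\|+\sqrt{N_IN_O}\,\|D_O\|\Bigr)^2\|p_I\|^2.
\]
This constant plays no part in our proof. Instead, we estimate how one step changes the distance to a solution, in terms of the voltage error
\[
w(g):=v(g)-v^D.
\]

\begin{lemma}\label{lem:step}
For all $\gamma>0$, $g\in\Ce$ and $z\in\Sol$,
\begin{multline}\label{eq:step}
\|T(g)-z\|^2\leq\|g-z\|^2\\
-2\gamma\sum_{k=1}^B\bigl(g_k+z_k-2\gamma\Delta^2\bigr)\,w_k(g)^2.
\end{multline}
\end{lemma}

\begin{IEEEproof}
Write $h=h(g)$ and $w=w(g)$. By \eqref{eq:proj},
\begin{equation}\label{eq:expand}
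\|T(g)-z\|^2\leq\|g-z\|^2-2\gamma(g-z)^\T h+\gamma^2\|h\|^2.
\end{equation}
As $v(z)=v^D$, identity \eqref{eq:power} reads $g^\T h=g^\T w^2$. With $g$ and $z$ exchanged, it reads $-z^\T h=z^\T w^2$. Adding the two,
\begin{equation}\label{eq:cross}
(g-z)^\T h=(g+z)^\T w^2.
\end{equation}
Also $h_k=-\bigl(v_k(g)+v_k(z)\bigr)w_k$, so Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:quad}
\|h\|\leq2\Delta\|w\|.
\end{equation}
Substituting \eqref{eq:cross} and \eqref{eq:quad} into \eqref{eq:expand} proves \eqref{eq:step}.
\end{IEEEproof}

Whatever the step size, the coefficients in the sum in \eqref{eq:step} are positive once $z$ is large, and solutions can be made as large as we like.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:scale}, multiplying a point of $\Sol$ by a large constant gives a point $z\in\Sol$ with $z_k\geq2\gamma\Delta^2$ for all $k$. Since $g^t_k\geq\epsilon$, Lemma~\ref{lem:step} yields
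\begin{equation}\label{eq:descent}
\|g^{t+1}-z\|^2\leq\|g^t-z\|^2-2\gamma\epsilon\|w(g^t)\|^2.
\end{equation}
Hence $(g^t)$ is bounded and $\sum_t\|w(g^t)\|^2<\infty$. Let $g^*\in\Ce$ be the limit of a subsequence. As $w$ is continuous and $w(g^t)\to0$, we have $w(g^*)=0$. Thus $g^*\in\Sol$, that is, $p_O(g^*)=p_O^D$. Moreover $h(g^*)=0$, so $T(g^*)=g^*$.

Now apply Lemma~\ref{lem:step} with $g^*$ in place of $z$, drop the positive terms $g_k+z_k$ from the coefficients, and sum over time. For all $t\geq s$, this gives
\[
\|g^t-g^*\|^2\leq\|g^s-g^*\|^2+4\gamma^2\Delta^2\sum_{r\geq s}\|w(g^r)\|^2.
\]
The right side does not depend on $t$, and tends to $0$ as $s\to\infty$ along the subsequence. Therefore $g^t\to g^*$.
\end{IEEEproof}

\begin{remark}
In the first experiment of \cite[Sec.~VI]{Huijzer}, the threshold $2/K$ is about $9\times10^{-11}$, yet convergence is observed for step sizes from $0.001$ to $0.013$. Theorem~\ref{thm:main} accounts for this observation. It does not say which step size is fastest.
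\end{remark}

\begin{remark}\label{rem:box}
Suppose that $\Ce$ is replaced by a closed convex subset which meets $\Sol$, such as a box. Scaling may then be impossible, but \eqref{eq:proj} and Lemma~\ref{lem:step} still hold for points of the subset. Since $g_k+z_k\geq2\epsilon$, every solution $z$ in the subset satisfies \eqref{eq:descent} with $4\gamma(\epsilon-\gamma\Delta^2)$ in place of $2\gamma\epsilon$. The proof therefore goes through whenever $\gamma\Delta^2<\epsilon$. This range contains $(0,2/K)$, because $\|D_I\|,\|D_O\|\geq1$ and $\Delta\leq2\|p_I\|$ imply $K\geq2\Delta^2/\epsilon$.

For a box, some restriction on $\gamma$ is needed. Join one output node to two inputs at potentials $1$ and $-1$, take $p_O^D=0$, and project onto $[1,3]^2$. Then $p_O(g)=(g_1-g_2)/(g_1+g_2)$, so $(1,1)$ is a solution. However, $h(3,1)=(3/4,-5/4)$ and $h(1,3)=(-5/4,3/4)$. For $\gamma\geq8/3$, the iterates starting at $(3,1)$ thus alternate between $(3,1)$ and $(1,3)$.
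\end{remark}

\section{Stochastic Contrastive Learning}\label{sec:stoch}

Lemma~\ref{lem:step} also covers training on several samples $(p_{I\ell},p_{O\ell}^D)$, $\ell=1,\dots,n$. In this section, $p_{O\ell}$, $h_\ell$ and $w_\ell$ denote the functions $p_O$, $h$ and $w$ for sample $\ell$, and $\Delta$ is the largest of its values over the samples. The stochastic algorithm of \cite[Sec.~V]{Huijzer} fixes step sizes $\gamma_t>0$, draws indices $\ell_t$ independently and uniformly from $\{1,\dots,n\}$, and sets
\begin{equation}\label{eq:sgd}
g^{t+1}=P_{\Ce}\bigl(g^t-\gamma_th_{\ell_t}(g^t)\bigr).
\end{equation}
In \cite[Thm.~9]{Huijzer}, the step sizes are decreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The following result asks for less, and in particular allows any constant step size.

\begin{theorem}\label{thm:stoch}
Suppose that some $z\in\Ce$ satisfies $p_{O\ell}(z)=p_{O\ell}^D$ for all $\ell$. Let $\bar\gamma:=\sup_t\gamma_t<\infty$ and $\sum_t\gamma_t=\infty$. Then, for every $g^0\in\Ce$ and every realisation of the indices, the iterates \eqref{eq:sgd} converge to some $g^*\in\Ce$. With probability $1$, the limit satisfies $p_{O\ell}(g^*)=p_{O\ell}^D$ for all $\ell$.
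\end{theorem}

The new difficulty is that a subsequential limit is not known in advance to fit every sample. We handle this by working near that limit, as in the analysis of products of paracontractions \cite{Elsner}.

\begin{IEEEproof}
Fix the indices, and put $a_t:=\gamma_t\|w_{\ell_t}(g^t)\|^2$. Scale $z$ up so that $z_k\geq2\bar\gamma\Delta^2$ for all $k$. By Lemma~\ref{lem:step},
\[
\|g^{t+1}-z\|^2\leq\|g^t-z\|^2-2\epsilon a_t.
\]
So $\sum_ta_t<\infty$, and a subsequence of $(g^t)$ converges to some $g^*\in\Ce$.

Let $U:=\{\ell\mid w_\ell(g^*)\neq0\}$. By continuity, there are $\rho,c>0$ such that $\|w_\ell(g)\|\geq c$ for all $\ell\in U$ and all $g\in\Ce$ with $\|g-g^*\|\leq\rho$. Put $M:=4\bar\gamma\Delta^2+4\rho\Delta/c$. We claim that, whenever $\|g^t-g^*\|\leq\rho$,
\begin{equation}\label{eq:local}
\|g^{t+1}-g^*\|^2\leq\|g^t-g^*\|^2+Ma_t.
\end{equation}
If $\ell_t\notin U$, this follows from Lemma~\ref{lem:step} with $g^*$ in place of $z$. If $\ell_t\in U$, then \eqref{eq:proj} and \eqref{eq:quad} give
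\[
\|g^{t+1}-g^*\|\leq\|g^t-g^*\|+2\Delta\gamma_t\|w_{\ell_t}(g^t)\|.
\]
Squaring, and using $\gamma_t\|w_{\ell_t}(g^t)\|\leq a_t/c$ in the cross term, we again obtain \eqref{eq:local}.

Given $\delta\in(0,\rho)$, choose $s$ in the subsequence such that
\[
\|g^s-g^*\|^2+M\sum_{r\geq s}a_r\leq\delta^2.
\]
By induction on $t$, \eqref{eq:local} applies at every time $t\geq s$ and $\|g^t-g^*\|\leq\delta$. Hence $g^t\to g^*$.

It remains to show that $U$ is almost surely empty. Let $X_\ell:=\sum_{t:\,\ell_t=\ell}\gamma_t$. If $\ell\in U$, then $a_t\geq c^2\gamma_t$ for all large $t$ with $\ell_t=\ell$, so $X_\ell<\infty$. On the other hand, for each fixed $\ell$, independence gives
\[
\mathbb{E}\,e^{-X_\ell}=\prod_{t}\Bigl(1-\frac{1-e^{-\gamma_t}}{n}\Bigr)=0,
\]
because $1-e^{-\gamma_t}\geq e^{-\bar\gamma}\gamma_t$ and $\sum_t\gamma_t=\infty$. Almost surely, then, every $X_\ell$ is infinite and $U=\emptyset$.
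\end{IEEEproof}

\section{Conclusions}

We have derived the convergence of Contrastive Learning in linear resistive networks from a power identity, the maximum principle and scale invariance. The argument recovers the main theorem of \cite{Huijzer}, removes its restriction on the step size, and extends to the stochastic algorithm. As in \cite{Huijzer}, we assumed that the target can be realised, that the conductances have no upper bound, and that every node is an input or an output. Remark~\ref{rem:box} describes the effect of an upper bound. Hidden nodes would call for a further idea, since the clamped voltages then depend on the conductances and our derivation of \eqref{eq:cross} no longer applies.

\end{document}
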